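# The Normalized Split-Complex Gradient Algorithms Cannot Be Backpropagated Through Time

Claude

*Autonomous unpublished manuscript*

**The normalized split-complex gradient algorithms for complex-valued recurrent neural networks scale the gradient by a single number, the sum of the squared output sensitivities. This letter asks whether that number can be obtained, as the gradient can, without carrying the sensitivities of real-time recurrent learning through time. We cut the training sequence in two and count the real numbers that must cross the cut, in both directions and over any number of sweeps. For $M$ neurons and $N$ inputs, the gradient needs at most $4M$. We prove that for almost every weight matrix and long enough segments, the normalizer needs exactly $4M^2(N+M)+2M$, the size of the state together with the entire sensitivity array. We also find the order of the cost for shorter segments. When $N\ge M$, even a deterministic approximation of the learning rate within an arbitrary fixed factor has a cost of the same order as the exact value. The lower bound extends to the trace and the diagonal of the Hessian.**

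## 1 Introduction

There are two classical ways to differentiate the error of a recurrent network. Real-time recurrent learning (RTRL) carries forward the derivative of every state with respect to every weight (Williams & Zipser, 1989). Backpropagation through time (BPTT) carries one state vector forward and one adjoint vector backward (Werbos, 1990). In batch training they give the same gradient, so the large RTRL array is normally avoidable. Hessian-vector products also avoid it (Pearlmutter, 1994).

Xu, Zhang, and Liu (2010) proved convergence of three split-complex nonlinear gradient descent (SCNGD) algorithms for complex-valued recurrent neural networks (CVRNNs): standard, normalized, and adaptive normalized. The last two build on Hanna and Mandic (2003) and Mandic (2004). Their learning rate involves the sum $S$ of the squared norms of the output sensitivities. All three algorithms are written with RTRL, where $S$ comes almost free. The standard algorithm can be rewritten with BPTT. Can the other two?

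The number $S$ is also the trace of the Gauss-Newton matrix and of the empirical neural tangent kernel. For fully connected feedforward networks with a bounded number of outputs, it can be computed at the cost of backpropagation (Goodfellow, 2015). For general networks there are structured exact algorithms for the kernel (Novak, Sohl-Dickstein, & Schoenholz, 2022) and randomized trace estimators (Hutchinson, 1989; Hazelden, Nagireddy, & Shea-Brown, 2026). The closest lower bound we know is that of Martens, Sutskever, and Swersky (2012). They reduce matrix multiplication to the Hessian diagonal of a specially built quadratic function, and deduce that bounded-depth arithmetic circuits for that diagonal have superlinear size. They offer this as evidence that a constant number of forward and backward passes cannot suffice.

We count the information carried by the passes, and in this measure we obtain an exact answer. It holds for a single scalar, for ordinary sigmoid networks with almost any weights, and with no restriction on depth or running time. To our knowledge, it is the first sharp lower bound on the cost of a curvature quantity of a recurrent network.

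The reduction to the rank of a mixed Hessian is due to Abelson (1980). We derive the version we need by the standard fooling-set method (Kushilevitz & Nisan, 1997). The main work is to determine this rank. Our use of saturation and of independent exponentials follows the control theory of recurrent networks (Albertini & Sontag, 1994; Sontag & Sussmann, 1997). Those papers treat the state, whereas we must control the whole sensitivity array and observe it through one accumulated scalar.

Section 2 defines the model of computation, and section 3 recalls the network. Sections 4 and 5 give upper bounds for the standard and normalized algorithms. Section 6 states the main results, section 7 gives examples, and section 8 concludes. All proofs are in the appendix.

## 2 Some Definitions

**Definition 1.** We identify $\mathbb C^M$ with $\mathbb R^n$, $n=2M$, by listing the real parts and then the imaginary parts, and likewise $\mathbb C^N$ with $\mathbb R^{2N}$. Subscripts $a,b,c$ denote real coordinates, $e_a$ is a real unit vector, and a centered dot is the real inner product. The weight space $\mathcal V=\mathbb C^{M\times(N+M)}$ has real dimension $p=2M(N+M)$. It carries the inner product $\langle V,V'\rangle=\operatorname{re}\operatorname{tr}(V^*V')$, where $*$ is the conjugate transpose. Thus
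$$
\langle \lambda u^*,V\rangle=\lambda\cdot Vu,\qquad \lambda\in\mathbb C^M,\ u\in\mathbb C^{N+M}. \tag{2.1}
$$

**Definition 2.** A *cut* divides the training set $\{x(t),d(t)\}_{t=1}^Q\subset\mathbb C^N\times\mathbb C$ into its first $T_1$ samples, denoted $X_1$, and its last $T_2=Q-T_1$ samples, denoted $X_2$. We put $T=\min\{T_1,T_2\}$. Side $i$ of the cut knows $X_i$, and both sides know the weights.

**Definition 3.** A *protocol* is a finite sequence of real messages with a fixed order of senders. Each message is a function of the sender's data and the earlier messages. At the end each side forms a scalar or vector *share* from its data and the messages, and the *output* is the sum of the two shares. Messages and shares must depend continuously on the data. For a nonempty open set $U$ of training sets, $C_U(F)$ is the least number of messages in a protocol whose output is $F$ on $U$. We write $C(F)$ when $U$ contains all training sets.

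Each side may compute and store as much as it likes. Continuity serves only to prevent many real numbers from being encoded in the digits of one.

## 3 The CVRNN and Its Sensitivities

Let $W=(W_I,W_L)\in\mathcal V$ collect the input and feedback weights, with real coordinate vector $w\in\mathbb R^p$. Let $B$ and $A$ be the real matrices of multiplication by $W_I$ and $W_L$; for example,
$$
A=\begin{pmatrix}\operatorname{re}W_L&-\operatorname{im}W_L\\ \operatorname{im}W_L&\operatorname{re}W_L\end{pmatrix}.
$$
We use the activation $g(s)=1/(1+e^{-s})$ from the simulations of Xu et al. (2010). It satisfies $g'=\gamma(g)$ with $\gamma(y)=y(1-y)$. The network is
$$
s(t)=Bx(t)+Ay(t-1),\qquad y_a(t)=g(s_a(t)),\qquad y(0)=0. \tag{3.1}
$$
Its output is the first neuron, $o(t)=y_1(t)+iy_{M+1}(t)$.

Put $u(t)=(x(t),y(t-1))$. The gradients $Z_a(t)$ and $P_a(t)$ of $s_a(t)$ and $y_a(t)$ with respect to $W$ belong to $\mathcal V$. They obey the RTRL recursion
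$$
Z_a(t)=e_a u(t)^*+\sum_b A_{ab}P_b(t-1),\qquad P_a(t)=\gamma(y_a(t))Z_a(t),\qquad P_a(0)=0. \tag{3.2}
$$
The *extended state* $\xi(t)=(y_a(t),P_a(t))_{a\le n}$ lies in $\Xi=(\mathbb R\oplus\mathcal V)^n$, which has dimension
$$
D=n(p+1)=4M^2(N+M)+2M. \tag{3.3}
$$

## 4 Standard SCNGD Algorithm

The error is $E=\frac12\sum_t|d(t)-o(t)|^2$, and the standard increment is a constant multiple of $\nabla E$. Write $E=E_1+E_2$ according to the cut.

Side 1 sends $y(T_1)$, and side 2 returns $\lambda=\partial E_2/\partial y(T_1)$. The first share is the gradient of $E_1+\lambda\cdot y(T_1)$ with $\lambda$ held fixed. The second is the gradient of $E_2$ with $y(T_1)$ held fixed. This is BPTT, and it gives
$$
C(\nabla E)\le 4M. \tag{4.1}
$$

## 5 Normalized SCNGD Algorithms

For constants $\mu,\varepsilon>0$, the normalized increment is
$$
\Delta w=-\eta\nabla E,\qquad \eta=\frac{\mu}{S+\varepsilon}, \tag{5.1}
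$$
where, with the Euclidean (Frobenius) norm of each output Jacobian,
$$
S=\sum_{t=1}^Q\ell(\xi(t)),\qquad \ell(\xi)=\|P_1\|^2+\|P_{M+1}\|^2. \tag{5.2}
$$
The adaptive normalized algorithm also changes $\varepsilon$ between iterations. Its first iteration is equation 5.1, so it inherits our lower bounds.

There are two obvious protocols for $S$. Side 1 can send $\xi(T_1)$, as RTRL does, or the shorter side can send all its inputs. Hence
$$
C(S)\le\min\{2NT,\ D\}. \tag{5.3}
$$

The obstacle to doing better is weight sharing. After the cut, each output sensitivity is the sum of a part inherited from $P(T_1)$ and a part generated later, and both lie in the same space $\mathcal V$. Squaring produces a cross term $2\sum_a\langle P_a(T_1),Y_a\rangle$, where the $Y_a$ depend on the later inputs. The question is whether the dynamics force relations that make this inner product compressible.

## 6 Communication Analysis

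We use three assumptions on the weights:

**A1.** All entries of $A$ and all principal minors of $W_L$ are nonzero.

**A2.** Any $\min\{M,N\}$ rows of $W_I$ are linearly independent over $\mathbb C$.

**A3.** The entries of the first column of $B$ are linearly independent over $\mathbb Q$.

**Remark 1.** These conditions hold for almost every $W$. They place no restriction on the size of the weights, so they include contracting networks. For fixed $T_1$ and $T_2$, the lower bounds of theorem 1 come from a nonzero minor and persist under small changes of $W$. They therefore hold on an open dense set of weights as well.

**Theorem 1.** *Assume A1 to A3, let $T\ge480$, and let $U$ be any nonempty open set of training sets.*

*a. We have*
$$
\min\{NT/768,\ D/2\}\le C_U(S)\le\min\{2NT,\ D\}.
$$

*b. If $NT\ge 40D\ln D$, then*
$$
C_U(S)=4M^2(N+M)+2M.
$$

*c. The bounds in a and b hold for the normalized increment $\Delta w$, up to an additive $4M+2$.*

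*d. Let $r$ be the lower bound in a or b. A deterministic protocol that exchanges bits, with no continuity requirement, and gives $S$ on $U$ within $2^{-j}$ needs at least $rj/2-O(1)$ bits as $j\to\infty$.*

**Theorem 2.** *Assume A1 and A2. Let $2\le m\le M$, $m<N$, $T\ge 8m^2$, and $L\ge1$. A protocol whose output lies in $[\eta/L,\ L\eta]$ for every training set has at least*
$$
4(m-1)^2(N-m)
$$
*messages. The same holds with $S$ in place of $\eta$.*

**Corollary 1.** *Under the assumptions of theorem 1b,*
$$
D-2M\le C(\operatorname{tr}\nabla^2E)\le D+2M .
$$
*The diagonals of the Hessian and of the Gauss-Newton matrix need at least $D-2M$ and $D$ messages, respectively.*

**Corollary 2.** *Make the assumptions of theorem 1b. Suppose a program computes $S$ by a bounded number of continuous operations and comparisons. It may move in both directions along the sequence and leave any amount of information at each time position, but it carries only $R$ real registers. Then on some training set it crosses the cut at least $D/R$ times. This is sharp up to a constant factor for $4M+1\le R\le D$.*

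Statement a says that one of the two obvious protocols is optimal up to an absolute constant. Statement b says that on long sequences, backward sweeps cannot save even one number relative to RTRL. Statement c, compared with equation 4.1, separates the normalized algorithms from the standard one. Statement d shows that the lower bound does not depend on messages being real numbers.

In theorem 2, the choice $m=\min\{M,\lceil N/2\rceil\}$ gives a bound of order $\min\{M,N\}^2N$ for $M\ge2$ and $N\ge3$. This is a fixed fraction of $D$ when $N\ge M$. Since $L$ is arbitrary, the theorem does not depend on the matrix norm used in $S$. For the same reason it applies to the largest eigenvalue of the Gauss-Newton matrix, which lies between $S/p$ and $S$.

## 7 Examples

**Example 1.** Xu et al. (2010) simulate a network with $M=10$ and $N=4$, which has 280 real weights. Its gradient needs at most 40 numbers across any cut. On long records its normalizer needs exactly 5620. Their records have only $Q=20$ samples, for which sending the inputs is much cheaper.

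**Example 2.** The nonlinearity is essential. With the identity activation, the derivative of $y(T_1)$ in the direction $V$ is $\sum_{t\le T_1}W_L^{T_1-t}Vu(t)$. By the Cayley-Hamilton theorem this equals $\sum_{j=0}^{M-1}W_L^jV\tilde u_j$, with vectors $\tilde u_j\in\mathbb C^{N+M}$ independent of $V$. Hence $p+n$ messages suffice. This is the classical reduction of linear sensitivity models (Wilkie & Perkins, 1969).

**Example 3.** Determinism is essential in theorem 2. Let $J$ be the Jacobian of all outputs, and let the two sides share $j$ independent standard gaussian vectors $v\in\mathbb R^p$. The average of $\|Jv\|^2$ has mean $S$ and variance at most $2S^2/j$, and it takes $2M(j+1)$ messages. This is the familiar randomized trace estimator. Our results show what its randomness saves.

## 8 Conclusion

The three SCNGD algorithms have the same convergence guarantees, but they differ sharply in the information they must move through time. The standard algorithm needs a state and an adjoint. The normalizer, although a single scalar, needs the entire RTRL array.

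The results concern information, and we do not claim corresponding bounds on arithmetic time. The constants in the length conditions are not optimized. Theorem 2 uses inputs of large amplitude, and it leaves the cost of approximation undetermined when $N$ is much smaller than $M$.

## Appendix: Proofs of Results

Theorem 1 is proved in section A.1, theorem 2 in section A.2, and the corollaries in section A.3. We use the Borsuk-Ulam theorem (Matoušek, 2003): a continuous map from a sphere centered at the origin of $\mathbb R^r$ to $\mathbb R^k$, with $k<r$, takes the same value at some antipodal pair.

### A.1 Exact Computation of the Normalizer

Suppose $(X_1,X_2)$ and $(X_1',X_2')$ produce the same messages, and the two mixed pairs are in the domain of the protocol. By induction on the messages, the mixed pairs produce those messages too. Since the output $\hat F$ is a sum of shares,
$$
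\hat F(X_1,X_2)+\hat F(X_1',X_2')=\hat F(X_1,X_2')+\hat F(X_1',X_2). \tag{A.1}
$$
The first lemma is Abelson's rank bound in our model.

**Lemma 1.** *Let $F$ be a scalar $C^2$ function whose mixed Hessian $\partial_{X_1}\partial_{X_2}F$ has rank $r$ at some point of $U$. Then $C_U(F)\ge r$, and deterministic computation within $2^{-j}$ takes at least $rj/2-O(1)$ bits.*

**Proof.** Restrict $X_1$ and $X_2$ to affine subspaces through the point, with coordinates $\alpha,\beta\in\mathbb R^r$ in which the mixed Hessian at the origin is $I$. For $\alpha,\beta$ in a small ball, it differs from $I$ by at most $1/2$ in operator norm. Integrating twice gives
$$
F(\alpha,\alpha)+F(\beta,\beta)-F(\alpha,\beta)-F(\beta,\alpha)\ge\tfrac12\|\alpha-\beta\|^2. \tag{A.2}
$$
By equation A.1, the messages at $(\alpha,\alpha)$ form an injective continuous function of $\alpha$. The Borsuk-Ulam theorem shows that there are at least $r$ of them.

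For a protocol with error at most $2^{-j}$, equal messages imply $\|\alpha-\beta\|^2\le8\cdot2^{-j}$. The ball contains at least a constant times $2^{rj/2}$ points that are pairwise farther apart than this, which gives the bound on bits. ∎

We must therefore bound from below the rank of the mixed Hessian $H$ of $S$ with respect to the inputs before and after the cut. We temporarily add a fixed bias vector to each $s(t)$, possibly a different one at each time. Equation 3.2 is unchanged, and so is the differentiation rule
$$
\partial y_a(t)=\gamma(y_a(t))\,\partial s_a(t).
$$
Consequently $\xi(t)$, $S$, and all their input derivatives are polynomials in the coordinates of the inputs and states. These polynomials do not depend on the biases. The same holds for derivatives in the initial extended state, evaluated at zero.

With biases, the states can take arbitrary values in $(0,1)^n$ for any inputs. A polynomial that is nonzero at some real point is nonzero somewhere on this open set. Thus *to show that a minor can be nonzero, we may assign arbitrary real values to the states*. Assigning $y_a(t)=0$ makes $y_a(t)$, $P_a(t)$, and all their derivatives vanish.

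The next lemma removes the biases.

**Lemma 2.** *Assume A3. If $H$ has rank $r$ for some real assignment of the inputs and states, then for the unbiased network 3.1 it has rank at least $r$ on an open dense set of inputs.*

**Proof.** We show by induction on $t$ that no nonzero polynomial in $x(1),y(1),\dots,x(t),y(t)$ vanishes on all unbiased trajectories.

Given a polynomial that vanishes on them, fix the first $t-1$ inputs. What remains is a polynomial in $x$ and $y$ that vanishes whenever
$$
y_a=\frac{z_a}{1+z_a},\qquad z_a=\exp\big((Bx+Ay(t-1))_a\big).
$$
Clearing denominators gives a finite identity $\sum_{\nu\in\mathbb N^n}\pi_\nu(x)e^{\nu\cdot Bx}=0$ with polynomial coefficients $\pi_\nu$. By A3 the linear forms $\nu\cdot Bx$ are distinct. Exponentials of distinct linear forms are linearly independent over polynomials, so every $\pi_\nu$ is zero.

Hence each coefficient of the original polynomial, viewed as a polynomial in $x(t),y(t)$, vanishes on all trajectories of length $t-1$. The induction hypothesis applies.

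A nonzero polynomial minor of $H$ therefore becomes a nonzero real analytic function of the inputs. Its zero set is closed and nowhere dense. ∎

We call a step *attenuated* if $\ln\tau$ is added to each of its biases, with $\tau>0$ small. Let $s$ be its net input before this addition. Then
$$
y_a=\frac{\tau e^{s_a}}{1+\tau e^{s_a}},\qquad P_a=\frac{\tau e^{s_a}}{(1+\tau e^{s_a})^2}Z_a .
$$
The new extended state is thus $\tau\hat\xi_\tau$, where $\hat\xi_\tau$ is analytic in all variables near $\tau=0$ and
$$
\hat\xi_0=\big(e^{s_a}(1,Z_a)\big)_{a\le n}. \tag{A.3}
$$
The derivative of an ordinary step, or of $\hat\xi_0$, with respect to the preceding extended state is invertible. Indeed, it is block triangular in $(y,P)$, and each diagonal block acts by $A$ followed by a positive diagonal matrix.

We next study blocks of three steps. Divide the neurons into $G=\lceil M/N\rceil$ groups of at most $N$, and put
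$$
K=32M^2G\le 8D/N. \tag{A.4}
$$
Let $I$ denote the set of real coordinates of a group, including both parts of each neuron. By A2, the restriction of $Bh$ to $I$ is arbitrary as $h$ ranges over $\mathbb C^N$. Let $f$ be the first unit vector of $\mathbb C^N$. By A3, no coordinate of $Bf$ is zero.

Our blocks start at $\xi(0)=0$ and have $x(1)=x(3)=0$, so that $P(1)=0$. Write $u=(x(2),y(1))$ and $v=y(2)$. For a fixed coordinate $a$, equation 3.2 gives
$$
Z_a(3)=e_a(0,v)^*+qu^*,\qquad q_b=A_{ab}\gamma(v_b). \tag{A.5}
$$
A dot over a symbol denotes the derivative in $x(2)$ in the direction $h$. Then
$$
\dot u=(h,0),\quad \dot v_b=\gamma(v_b)(Bh)_b,\quad \dot q_b=(1-2v_b)q_b(Bh)_b,\quad \dot s_a(3)=q\cdot Bh. \tag{A.6}
$$

**Lemma 3.** *There are at most $K$ three-step blocks, each started at zero and with its last step attenuated, such that the ranges of the maps $\partial_x\hat\xi_0$ together span $\Xi$.*

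**Proof.** The maps are polynomial in $u$, $v$, and the numbers $e^{s_b(3)}$, so we may assign all of these arbitrary real values. Fix $a$, and assign the value 1 to $e^{s_a(3)}$ and 0 to the others. Only component $a$ of the derivative survives. By equations A.3, A.5, and A.6, it is
$$
X(v,u,h)=\Big(q\cdot Bh,\ \ e_a\big(0,\dot v+(q\cdot Bh)v\big)^*+q(h,0)^*+\big(\dot q+(q\cdot Bh)q\big)u^*\Big). \tag{A.7}
$$

For a group $I$, let $v$ equal a small $\theta>0$ on $I$ and zero elsewhere. The map $(Bh)_I\mapsto\dot q+(q\cdot Bh)q$ takes values in $\mathbb R^I$ and has matrix $\theta\operatorname{diag}(A_{ab})_{b\in I}+O(\theta^2)$. By A1 it is invertible. Therefore $X(v,u,h)-X(v,0,h)$ ranges over all $(0,\lambda u^*)$ with $\lambda\in\mathbb R^I$.

Use every group with the $M+2$ values
$$
u=0,\quad (f,0),\quad (0,e_1),\ \dots,\ (0,e_M).
$$
The span then contains $0\oplus\mathcal V_0$, where $\mathcal V_0$ consists of the matrices supported on the first column and the last $M$ columns.

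Next take $u=0$ and $v=e_b/4$ for $b=1,\dots,M$. Modulo $0\oplus\mathcal V_0$, equation A.7 is a nonzero multiple of $\big((Bh)_b,\ e_b(h,0)^*\big)$. The choice $h=f$ yields $(1,0)$. General $h$ then yields the first $N$ entries of row $b$. Thus the span is all of $\mathbb R\oplus\mathcal V$.

Doing this for every $a$ uses $n[G(M+2)+M]\le K$ blocks. ∎

For a three-step block with initial extended state $\xi$, put $F_3(\xi,x)=\sum_{t=1}^3\ell(\xi(t))$. We regard $\partial_x\partial_\xi F_3$ as a matrix whose rows are linear forms on $\Xi$.

**Lemma 4.** *There are at most $K$ three-step blocks such that the rows of the matrices $\partial_x\partial_\xi F_3(0,x)$ together span the dual of $\Xi$.*

**Proof.** Suppose a direction $(\delta y,\delta P)\in\Xi$ is annihilated by the rows of all the blocks chosen below. Write $\delta$ for differentiation in this direction. We show that the direction is zero.

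*Isolating two terms.* Use equation A.5 with $a=1$, and put $s=s_1(3)$ and $\zeta=\|Z_1(3)\|^2$. Assign $y(3)=\omega e_1$. The only part of $\ell(\xi(3))$ that contributes is then $g'(s)^2\zeta$. Hence
$$
\delta\dot F_3=c_0+\chi_0(\omega)\,\delta\dot\zeta+\chi_1(\omega)\,c_1+\chi_2(\omega)\,\zeta\,\dot s\,\delta s .
$$
Here $\chi_j=(\gamma\,d/d\omega)^j\gamma^2$ has degree $4+j$, and none of the four coefficients depends on $\omega$. Since $1,\chi_0,\chi_1,\chi_2$ are linearly independent, there are four values of $\omega$ at which their evaluation matrix is invertible. We use these four values with each choice of $(u,v)$ below. For every $h$ this gives
$$
\delta\dot\zeta=0,\qquad \zeta\,\dot s\,\delta s=0. \tag{A.8}
$$

Fix a coordinate $c$. Every choice of $y(1)$ below has $\gamma(y_c(1))=3/16$ and $\gamma(y_b(1))=0$ for $b\ne c$. Put $\rho=q\cdot Ae_c$.

*The state component.* The chain rule gives $\delta s=\frac3{16}\rho\,(A\delta y)_c$. Take $u=(f,e_c/4)$, $v=e_1/4$, and $h=f$. Then $\rho$ and $\dot s$ are nonzero. Also $\zeta>0$, because the first column of $Z_1(3)$ is $q\ne0$. By equation A.8, $(A\delta y)_c=0$. This holds for every $c$, so $\delta y=0$.

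*The feedback columns.* Put $\Delta_c=\sum_bA_{cb}\,\delta P_b\in\mathcal V$. Since $\delta y=0$, equation 3.2 gives $\delta Z_1(3)=\frac3{16}\rho\Delta_c$. By equations 2.1 and A.5,
$$
\delta\zeta=\tfrac38\,\rho\,\big[e_1\cdot\Delta_c(0,v)+q\cdot\Delta_cu\big].
$$
The first identity in equation A.8 becomes
$$
(\dot\rho\,q+\rho\,\dot q)\cdot\Delta_cu+\rho\,q\cdot\Delta_c(h,0)+e_1\cdot\Delta_c(0,\dot\rho\,v+\rho\,\dot v)=0. \tag{A.9}
$$

For each group $I$, choose $v$ to be zero outside $I$, with entries in $(0,1/2)$ on $I$, and such that $\rho=\sum_bA_{1b}A_{bc}\gamma(v_b)\ne0$. This is possible by A1. By equation A.6, $\dot q$ then ranges over $\mathbb R^I$.

Use $u=(0,e_c/4)$ and $u=(0,e_c/4+\sigma_je_j)$ for $j=1,\dots,M$, where $\sigma_j=1$ if $j\ne c$ and $\sigma_j=1/2$ if $j=c$. Subtracting the corresponding equations A.9 gives
$$
(\dot\rho\,q+\rho\,\dot q)\cdot\lambda=0,\qquad \lambda=\Delta_c(0,e_j).
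$$
Taking $\dot q=q$ makes $\dot\rho=\rho$ and gives $q\cdot\lambda=0$. General $\dot q$ then gives $\lambda_I=0$. Thus the last $M$ columns of $\Delta_c$ vanish.

*The input columns.* Take $u=(0,e_c/4)$ and $v=e_b/4$ for $b=1,\dots,M$. Only the middle term of equation A.9 remains, so $e_b\cdot\Delta_c(h,0)=0$ for all $h\in\mathbb C^N$. A complex linear form with zero real part is zero. Hence $\Delta_c=0$ for all $c$, and $\delta P=0$.

We have used $4n[1+G(M+1)+M]=8M(G+1)(M+1)\le K$ blocks, chosen independently of the direction. ∎

Attenuation lets us join these blocks into one sequence.

**Lemma 5.** *For some inputs and biases,*
$$
\operatorname{rank}H\ge D-2\left\lfloor De^{-\lfloor T/4\rfloor/K}\right\rfloor. \tag{A.10}
$$

**Proof.** If at most $K$ subspaces together span a space, then adding a suitable one of them to any given subspace multiplies its codimension by at most $1-1/K$. We apply this $\lfloor T/4\rfloor$ times on each side, starting from empty segments.

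*Before the cut.* Consider a segment started at zero. Let $\mathcal U$ be the range of the input derivative of its final extended state. Let $\Phi$ be the invertible derivative with respect to its initial extended state.

Prepend a block from lemma 3, so that the old segment now starts at $\tau\hat\xi_\tau$. Divide the columns belonging to the new inputs by $\tau$, and let $\tau\to0$. The limiting matrix has range
$$
\mathcal U+\Phi\,\operatorname{range}(\partial_x\hat\xi_0).
$$
For small positive $\tau$, the rank is at least that of the limit. By lemma 3, some block therefore multiplies the codimension by at most $1-1/K$.

*After the cut.* Fix the extended state $\xi$ reached by this construction. For a segment starting at $\xi$, let $F(\xi,x)$ be its sum of $\ell$. Append one attenuated step and then a block from lemma 4 with inputs $x'$. The sum becomes
$$
F(\xi,x)+\ell(\tau\hat\xi_\tau)+F_3(\tau\hat\xi_\tau,x').
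$$
The old rows of its mixed derivative change by $O(\tau)$. The rows belonging to $x'$, divided by $\tau$, tend to
$$
\partial_{x'}\partial_\xi F_3(0,x')\ \partial_\xi\hat\xi_0 ,
$$
and the last factor is invertible. By lemma 4, some block and some small $\tau$ multiply the codimension of the row space by at most $1-1/K$.

*Combining the sides.* Both codimensions are now integers no larger than $De^{-\lfloor T/4\rfloor/K}$. The terms of $S$ before the cut do not contribute to $H$, so $H$ is the product of $\partial_x\partial_\xi F$ and the input derivative of $\xi(T_1)$. Sylvester's rank inequality gives equation A.10.

Any unused steps go at the very beginning and the very end. Assigning them the state zero leaves the constructed submatrix of $H$ unchanged. ∎

**Proof of Theorem 1.** The upper bounds are equation 5.3. By lemmas 1 and 2, any rank that $H$ attains is a lower bound for $C_U(S)$.

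(a) First suppose $NT\ge48D$. Since $D/N\ge4$,
$$
\lfloor T/4\rfloor\ge 11.75\,D/N>K\ln4,
$$
and lemma 5 gives rank at least $D/2$.

In general, let $D_m=4m^2(N+m)+2m$. Then $D_1\le10N$ and $D_{m+1}\le8D_m$. Since $T\ge480$, there is a largest $m\le M$ with $48D_m\le NT$. Assign the value zero at all times to the states of neurons $m+1,\dots,M$. Then $H$ becomes the mixed Hessian of the network formed by the first $m$ neurons, which also satisfies A1 to A3. So $H$ attains rank at least $D_m/2$.

If $m=M$, this is $D/2$. Otherwise $NT<48D_{m+1}\le384D_m$, and the rank exceeds $NT/768$.

(b) Here $\lfloor T/4\rfloor\ge10(D/N)\ln D-1>K\ln D$. Lemma 5 gives rank $D$.

(c) Given a protocol for $S$, the sides exchange their shares and run BPTT. This produces shares of $\Delta w$ with $4M+2$ extra messages.

Conversely, take a protocol for $\Delta w$ on $U$. The gradient is analytic in the data and not identically zero, so some component $\partial_jE$ is nonzero throughout a smaller open set. The sides run BPTT, and side 1 sends its shares of $\partial_jE$ and $\Delta w_j$. Side 2 then obtains $S=-\mu\,\partial_jE/\Delta w_j-\varepsilon$. Apply a and b on the smaller set.

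(d) This follows from the same ranks and the second assertion of lemma 1. ∎

### A.2 Approximation of the Learning Rate

Call the $2m$ real coordinates of the first $m$ neurons *active*. Call the $\nu=2m-2$ active coordinates other than $1$ and $M+1$ *hidden*. Let $A_0$ and $A_1$ be the active and hidden principal blocks of $A$. By A1, both are invertible and have no zero entries.

For diagonal matrices $\Gamma(t)$, called *gates*, and a sequence $\phi\in\mathbb R^Q$, consider the $2m\times2m$ matrices
$$
Y(t)=\Gamma(t)\big(A_0Y(t-1)+\phi(t)I\big),\qquad Y(0)=0. \tag{A.11}
$$
Let $\mathcal Q_\Gamma(\phi)$ be the sum over $t$ of the squared norms of the two rows of $Y(t)$ that belong to the output neuron. Let $\mathcal T_1$ and $\mathcal T_2$ be the $2\nu^2$ steps just before and just after the cut.

**Lemma 6.** *There are gates with entries in $[0,1/4]$, linear maps $\phi_i:\mathbb R^{\nu^2}\to\mathbb R^Q$ with values supported in $\mathcal T_i$ $(i=1,2)$, and a sequence $\phi_0$ with support exactly $\mathcal T_1\cup\mathcal T_2$, such that*
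$$
\mathcal Q_\Gamma(\sigma\phi_0+\phi_1\alpha+\phi_2\beta)=\|\alpha-\beta\|^2
$$
*for all $\sigma\in\mathbb R$ and $\alpha,\beta\in\mathbb R^{\nu^2}$.*

**Proof.** We consider only sequences $\phi$ supported in $\mathcal T_1\cup\mathcal T_2$. On these intervals, take gates that vanish on the two output coordinates and are positive on the hidden ones. Then $Y(t)$ is supported on its hidden block, evolves there with $A_1$, and contributes nothing to $\mathcal Q_\Gamma$.

Within each interval, choose the gates two at a time, moving backward. The coefficient of $\phi$ at the earlier of the two times, in the matrix reached at the end of the interval, has the form $\Pi\,\Gamma A_1\Gamma'$. Here $\Pi$ is invertible and already fixed. The matrices $\Gamma A_1\Gamma'$ span all $\nu\times\nu$ matrices, because $A_1$ has no zero entries. So each pair of gates can enlarge the span of the coefficients until it is full.

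Let $Y_*$ be the matrix reached at the end of $\mathcal T_2$. Propagation through $\mathcal T_2$ is invertible on the hidden block. Hence the values of $\phi$ on either interval alone can produce any hidden block of $Y_*$.

For the next $4m$ steps, choose positive gates two at a time, moving forward. These steps are available because $2\nu^2+4m\le8m^2$. After each pair, the first row of $Y$ is a positive multiple of $e_1^{\mathsf T}A_0\Gamma\,\Pi Y_*$, where $\Gamma$ is the earlier gate and $\Pi$ is invertible and already fixed. The rows $e_1^{\mathsf T}A_0\Gamma$ span $\mathbb R^{2m}$. We can therefore arrange that the $2m$ observed rows determine $Y_*$. Choose all remaining gates arbitrarily in $[0,1/4]$.

Now $\mathcal Q_\Gamma$ is a positive definite quadratic form in the hidden block of $Y_*$. In orthonormal coordinates for this form, let $\phi_1$ and $-\phi_2$ be right inverses of $\phi\mapsto Y_*$ on the two intervals.

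Finally, an impulse at any time in one interval can be canceled from the other. So no coordinate in $\mathcal T_1\cup\mathcal T_2$ vanishes identically on the kernel of $\phi\mapsto Y_*$. A generic element of that kernel serves as $\phi_0$. ∎

**Proof of Theorem 2.** Let $\kappa_1,\dots,\kappa_{N-m}$ be a complex orthonormal basis of the kernel of the first $m$ rows of $W_I$. By A2, each remaining row is a nonzero complex linear form on this kernel. We can therefore choose $\kappa_1$ with $(B\kappa_1)_a\ne0$ for every inactive $a$.

Put $r=\nu^2(N-m)$. For unit vectors $\alpha=(\alpha_j)$ and $\beta=(\beta_j)$ in $(\mathbb R^{\nu^2})^{N-m}=\mathbb R^r$, define
$$
\phi^j=\mathbf 1_{\{j=1\}}\,\sigma\phi_0+\phi_1\alpha_j+\phi_2\beta_j,\qquad k(t)=\sum_j\phi^j(t)\kappa_j .
$$
Fix $\sigma$ so large that, for inactive $a$ and $t\in\mathcal T_1\cup\mathcal T_2$, the number $(Bk(t))_a$ has modulus at least 1 and a sign independent of $\alpha$ and $\beta$.

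Fix $0<\theta<L^{-2}$. By compactness, we can perturb the gates of lemma 6 to have entries in $(0,1/4]$ while keeping
$$
\Big|\sum_j\mathcal Q_\Gamma(\phi^j)-\|\alpha-\beta\|^2\Big|<\theta/2 \tag{A.12}
$$
for all unit $\alpha,\beta$.

Feed the unbiased network zero targets and the inputs
$$
x(t)=x^0(t)+\sqrt\Lambda\,\kappa_1+\Lambda k(t),
$$
with $x^0(t)$ still to be chosen. As $\Lambda\to\infty$, every inactive state tends to 0 or 1, with a limit independent of $\alpha$ and $\beta$. The last two terms of $x(t)$ contribute nothing to the active coordinates of $Bx(t)$.

The first $m$ rows of $W_I$ are independent. Hence we can choose $x^0(1),x^0(2),\dots$ successively, independently of $\alpha$, $\beta$, and $\Lambda$, so that $\gamma(y_a(t))\to\Gamma_{aa}(t)$ for all active $a$. The data before the cut then depend only on $\alpha$, and the data after it only on $\beta$.

Let $Y^j_a(t)$ be row $a$ of the solution of equation A.11 driven by $\phi^j$, extended by zeros to $\mathbb R^n$. Since $u(t)/\Lambda\to(k(t),0)$, induction in equation 3.2 gives
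$$
P_a(t)/\Lambda\to\sum_jY_a^j(t)\,(\kappa_j,0)^*
$$
for active $a$, and $P_a(t)/\Lambda\to0$ for inactive $a$. All these limits are uniform in $\alpha$ and $\beta$. Orthonormality of the $\kappa_j$ now gives $S/\Lambda^2\to\sum_j\mathcal Q_\Gamma(\phi^j)$. Fix $\Lambda$ so large that both $S/\Lambda^2$ and $(S+\varepsilon)/\Lambda^2$ are within $\theta$ of $\|\alpha-\beta\|^2$.

Suppose a protocol has fewer than $r$ messages. By the Borsuk-Ulam theorem, its messages agree at $(\alpha,\alpha)$ and $(-\alpha,-\alpha)$ for some unit $\alpha$. At these two points, $S$ and $S+\varepsilon$ are at most $\theta\Lambda^2$. At $(\alpha,-\alpha)$ and $(-\alpha,\alpha)$, they are at least $3\Lambda^2$.

Since $\theta<L^{-2}$, an approximation of $S$ within the factor $L$ makes the left side of equation A.1 strictly smaller than the right side. An approximation of $\eta$ makes it strictly larger. Both are impossible. ∎

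### A.3 Consequences

**Proof of Corollary 1.** When $d(t)=o(t)$ for all $t$, the Hessian of $E$ is the Gauss-Newton matrix, whose trace is $S$. After side 1 sends $y(T_1)$, each side can compute its own outputs and use them as targets. Thus $C(S)\le C(\operatorname{tr}\nabla^2E)+2M$.

For the upper bound, side 1 sends $\xi(T_1)$ and the $2M$ numbers $\operatorname{tr}\nabla^2y_a(T_1)$. By the chain rule, these and $X_2$ determine $\operatorname{tr}\nabla^2E_2$.

Finally, summing the entries of each share of a diagonal gives shares of the trace. ∎

**Proof of Corollary 2.** A continuous function on a nonempty open set has constant sign, possibly zero, on a nonempty open subset. Applying this to the successive comparisons gives an open set $U$ on which the program follows a single branch. On $U$ the program is a protocol with at most $R$ messages per crossing, so theorem 1b gives the lower bound.

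Equation 3.2 acts separately on the $p$ real coordinates of $\mathcal V$. Treating $j$ of them at a time requires carrying $n(j+1)+1$ registers, including the running sum, through $\lceil p/j\rceil$ forward sweeps. The choice $j=\lfloor (R-1)/n\rfloor-1\ge1$ gives $O(D/R)$ crossings. ∎
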